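# The Price of an Unknown Nonlinearity in Estimating *A Posteriori* Probabilities with Single-Layer Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delta rule trains a single-layer network to estimate *a posteriori* probabilities without a formula for its output nonlinearity, since it only reads the outputs. We ask how accurate any rule with this property can be. The numbers $n$ of inputs and $L$ of classes are fixed. We assume bounded inputs, a nonlinearity that is the 1-Lipschitz gradient of a convex potential, and true weights within unit distance of known initial weights. With $T$ examples, the worst-case mean square error is of order $T^{-1/2}$ for the delta rule, while about $T^{-1}$ is attainable if the nonlinearity is known. For $n\ge L\ge4$, we prove that the best error attainable with $T$ examples and $T$ exact readings of the nonlinearity is $T^{-1/2-1/L}$, up to logarithmic factors. We also find this error for every larger number of readings: about $T^{(L+2)/4}$ are necessary and sufficient to recover the rate $T^{-1}$. For two classes, not knowing the nonlinearity costs at most logarithmic factors. For three classes and $n\ge3$ it costs a power of $T$, which we bound but do not determine.**

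***Index Terms*—Delta rule, minimax bounds, neural networks, probability estimation.**

## I. Introduction

PROBE and probability descend from the same Latin verb, *probare*, to test. The two words meet again when an analog network is trained to estimate class probabilities. The formula for its nonlinearity may be unavailable, but the device can be probed: we load some weights, apply an input, and read the output.

Cid-Sueiro, Arribas, Urbán-Muñoz, and Figueiras-Vidal [1] observed that this is enough for learning. The delta rule changes the weights in proportion to the output error and to the input. When the nonlinearity is the gradient of a nondegenerate convex potential, the rule descends a cost whose mean is minimized by the *a posteriori* probabilities [1, Proposition 2 and Theorem 5]. Since the update contains no formula for the nonlinearity, they called it universal and proposed it for analog implementations. Their analysis does not say how much accuracy this universality costs.

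Later work gives rates for particular rules. Kivinen and Warmuth [2] analyzed the multioutput delta rule through its matching loss. Kakade *et al.* [3] proved a mean square error of order $T^{-1/2}$, up to a logarithm, for a single-output batch version with $T$ examples. Agarwal *et al.* [4] studied preconditioned multiclass versions. Juditsky and Nemirovski [5] obtained the rate $T^{-1}$ under an additional strong monotonicity assumption.

Other authors learn a nonlinearity that cannot be evaluated at all [3], [4], [6], [7]. That is a nonparametric estimation problem, whereas here the nonlinearity can be read without noise. Differences between sample and oracle complexity have also been studied for finding stationary points of convex costs [8]. We know of no earlier minimax result for probability estimation that counts both examples and readings of the nonlinearity.

In this paper we obtain such a result. Under the assumptions of Section II, and up to logarithmic factors, the worst-case errors are as follows.

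| Learner with $T$ examples | Mean square error |
|---|---|
| Delta rule with preset steps ($T$ probes) | $T^{-1/2}$ |
| Best rule with $T$ probes, $n\ge L\ge4$ | $T^{-1/2-1/L}$ |
| Best rule with $T$ probes, $n\ge L=3$ | between $T^{-6/7}$ and $T^{-5/6}$ |
| Best rule with $T$ probes, $L=2$ | $T^{-1}$ |
| Best rule that knows the nonlinearity | $T^{-1}$ |

Thus, for $n\ge L\ge4$, the error of the delta rule can be reduced by a factor of about $T^{1/L}$ with the same resources, and by no more. The lower bound allows unlimited memory and computation.

The proofs use several known tools. The lower bound hides random signs in smooth bumps, as is usual in nonparametric statistics [9]. The upper bound uses shallow ellipsoid cuts [10] and the sampling scheme of Kane *et al.* [11]. It also parameterizes a monotone graph by the sum of its two coordinates, an idea found in Minty [12] and Dudley [13]. The main new steps are the two-curvature construction of Lemma 1 and the packing of segments behind Lemma 3.

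Section II formulates the problem, and Section III determines the rate of the delta rule. Sections IV and V give the lower and upper bounds. Section VI discusses their consequences and limitations, and Section VII concludes.

## II. Problem Formulation

Let $S$ be the probability simplex in $\mathbb R^L$, $L\ge2$, and let $V$ be the subspace of vectors whose components sum to zero. A single-layer network maps an input $x\in\mathbb R^n$ to $y=h(Wx)\in S$.

A gradient map with values in $S$ is unchanged when a constant is added to all its arguments. We may therefore take $W:\mathbb R^n\to V$, so that there are $D=n(L-1)$ free weights. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$.

*Definition 1—Admissible Nonlinearity:* A map $h:V\to S$ is *admissible* if $h=\mathbf 1/L+\nabla F$, where $F:V\to\mathbb R$ is twice continuously differentiable and $0\prec\nabla^2F\preceq I$.

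These are the nonlinearities of [1, Theorem 5] with slope at most one. The softmax is an example. Every admissible $h$ satisfies the Baillon–Haddad inequality [14]

$$\langle h(o)-h(o'),\,o-o'\rangle\ge|h(o)-h(o')|^2. \tag{1}$$

*Definition 2—Problem:* A *problem* consists of an admissible $h$, a distribution of inputs with $|x|\le1$, and matrices $W_0,W^*$ with $\|W^*-W_0\|\le1$. The target $d$ is the unit vector of a class drawn with probabilities $p(x)=h(W^*x)$. The error of a matrix $W$ is

$$\varepsilon(W)=E_x|h(Wx)-p(x)|^2. \tag{2}$$

In the terminology of [1], this is the mean divergence of the quadratic cost.

*Definition 3—Universal Rule:* A *universal rule* receives $W_0$ and $T$ independent examples $(x,d)$. It makes at most $Q$ *probes*, each returning $h(o)$ exactly at a point $o\in V$ of its choice, and then outputs a matrix $W$. It may be adaptive and randomized.

A probe is one forward pass, made with any weights and input such that $Wx=o$. We study

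$$R(T,Q)=\inf_{\text{rules}}\ \sup_{\text{problems}}E\,\varepsilon(W), \tag{3}$$

and write $R_0(T,Q)$ for the same quantity restricted to problems with $W_0=0$. Throughout, $c$ and $C$ denote positive constants depending only on $n$ and $L$, and $T$ is larger than some such constant.

If $h$ is known, least squares over a fine net of weights gives error at most $C(\log T)/T$. On the other hand,

$$R(T,Q)\ge R_0(T,Q)\ge c/T \tag{4}$$

for every $Q$. This is the two-point bound [9, Ch. 2] applied to the softmax, a single input, and two matrices whose outputs differ by order $T^{-1/2}$.

## III. The Delta Rule

The delta rule makes one probe per example:

$$W_{k+1}=W_k+\rho_k\,(d_k-h(W_kx_k))\,x_k^{\mathsf T},\qquad k=0,\dots,T-1. \tag{5}$$

By (1),

$$E\|W_{k+1}-W^*\|^2\le E\|W_k-W^*\|^2-2\rho_kE\,\varepsilon(W_k)+2\rho_k^2 .$$

Summing with $\rho_k=(2T)^{-1/2}$ gives the standard guarantee: an iterate chosen uniformly from $W_0,\dots,W_{T-1}$ has expected error at most $\sqrt{2/T}$. Neither averaging nor another preset schedule improves the exponent.

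*Proposition 1:* Fix steps $\rho_k\ge0$ and convex weights that depend only on $T$, and let $\overline W$ be the corresponding average of $W_0,\dots,W_T$. There is a problem on which $E\,\varepsilon(\overline W)\ge cT^{-1/2}$.

*Proof:* See Appendix A. ■

## IV. Limits of Universal Rules

Define

$$\varphi_L(T,Q)=\max\left\{\frac1T,\ \frac1{\sqrt T}\left(\frac{\sqrt T}{Q}\right)^{2/L}\right\}. \tag{6}$$

In particular, $\varphi_L(T,T)=T^{-1/2-1/L}$.

### A. A Nonlinearity That Hides the Weights

We use a potential with curvature of order one in $k$ directions and of a small order $\eta$ in the other $j$ directions. Bumps of width $r$ in the first directions and $r/\sqrt\eta$ in the others can be added to it without destroying convexity. Each bump changes the output by order $r$, with an arbitrary sign. There is then room for about $N=(\sqrt\eta/r)^j$ candidate matrices that send each input to different bumps.

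If $\eta\ll T^{-1/2}$, the smooth part of the potential does not distinguish the candidates. The bumps do, but only after about $r^{-2}$ signs of the correct candidate have been read. Until then, a probe reaches that candidate with probability about $1/N$. The following lemma makes this precise.

*Lemma 1:* Let $n\ge L$, $Q\ge T$, $\ell=\log T$, and $L-1=k+j$ with $k,j\ge1$. Suppose that $r,\eta>0$ satisfy

$$r^2\ge1/T,\qquad \eta\le T^{-1/2}\ell^{-2},\qquad(\sqrt\eta/r)^j\ge Qr^2\ell^3. \tag{7}$$

1) If $r^{-k}\eta^{-j}\ge T\ell$, then $R(T,Q)\ge cr^2$.
2) If $k=4$, then $R_0(T,Q)\ge cr^2$.

*Proof:* See Appendix B. ■

### B. Lower Bounds

*Theorem 1:* Let $n\ge L$ and $Q\ge T$.

1) If $L\ge4$, then $R(T,Q)\ge c\,\varphi_L(T,Q)/\log^3T$.
2) If $L=3$, then $R(T,T)\ge c\,T^{-6/7}/\log^3T$.
3) If $L\ge6$, then $R_0(T,Q)\ge c\,\varphi_{L-3}(T,Q)/\log^3T$.

*Proof:* For 1) take $k=1$, and for 3) take $k=4$. In both cases let

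$$\eta=T^{-1/2}\ell^{-2},\qquad r^2=T^{-1/2}(\sqrt T/Q)^{2/(j+2)}\ell^{-3}.$$

If $r^2<1/T$, the claim follows from (4). Otherwise (7) holds, because

$$Qr^{j+2}\ell^3=T^{-j/4}\ell^{-3j/2}\le\eta^{j/2}.$$

In case 1) we also have $j\ge2$, so $r^{-1}\eta^{-j}\ge T\ell$. Lemma 1 gives both claims.

For 2), apply its first part with $k=j=1$, $\eta=T^{-4/7}$, and $r^2=T^{-6/7}\ell^{-3}$. ■

## V. A Matching Universal Rule

*Theorem 2:* For all $L\ge2$, $n\ge1$, and $Q\ge T$,

$$R(T,Q)\le C\,\varphi_L(T,Q)\log^4T. \tag{8}$$

The rule first uses averaged delta-rule updates to confine $W^*$ to an ellipsoid. It then probes the part of $h$ that this ellipsoid can reach from each input, and uses the result in a least squares fit.

### A. Locating the Weights

*Lemma 2:* With at most $T/2$ examples and $T/2$ probes, one can find matrices $\widehat W,A_1,\dots,A_D$, with $\|A_l\|\le2$, such that the following holds with probability at least $1-1/T$. The difference $W^*-\widehat W$ lies in

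$$\mathcal U=\Big\{\sum_lc_lA_l:\ \sum_lc_l^2\le(4D)^2\Big\},$$

and, with $\zeta=(\log T)/\sqrt T$,

$$E_x\langle p(x)-h(\widehat Wx),\,(W^*-\widehat W)x\rangle\le C\zeta, \tag{9}$$

$$E_x\sum_l\langle h(\widehat Wx+A_lx)-h(\widehat Wx-A_lx),\,A_lx\rangle\le C\zeta. \tag{10}$$

*Proof:* See Appendix C. ■

### B. Probing the Nonlinearity

Fix $\bar o\in V$, vectors $a_1,\dots,a_D\in V$ with $|a_l|\le2$, a guess $\hat y\in S$, and $0<\lambda\le1/4$. Put $\gamma=1/576$, $\bar y=h(\bar o)$, and

$$H=\sum_l\langle h(\bar o+a_l)-h(\bar o-a_l),\,a_l\rangle .$$

For $u\in V$, define the tolerance

$$\tau_u(y)=\gamma|y-\hat y|^2+\lambda\langle y-\bar y,u\rangle+\lambda H+1/T. \tag{11}$$

*Lemma 3:* Let $P$ be a set of at most $T^C$ vectors $\sum_lc_la_l$ with $\sum_lc_l^2\le(4D)^2$. There is a randomized procedure that makes at most $C\lambda^{-(L-2)/2}\log^2T$ probes and returns $f_u\in S$ and $e_u\in[0,2]$ for every $u\in P$. These always satisfy

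$$|f_u-h(\bar o+(1-2\lambda)u)|^2\le e_u. \tag{12}$$

With probability at least $1-1/T$, they also satisfy

$$e_u\le24\,\tau_u(h(\bar o+u))\quad\text{for all }u\in P. \tag{13}$$

*Proof:* See Appendix D. ■

Although $V$ has dimension $L-1$, the probe count involves $L-2$. The first term of (11) permits this saving, because it asks only for constant relative accuracy around the guess. Repeating the fit removes the effect of that term.

### C. The Learning Rule

*Proof of Theorem 2:* Apply Lemma 2 and condition on its success. Failure contributes at most $2/T$ to the expected error. Let $\mathcal N\subset\mathcal U$ be a $(1/T)$-net with at most $(CT)^D$ elements. For a small constant $c$, set

$$\lambda=\sqrt T\,\varphi_L(T,Q),\qquad m=\left\lfloor\frac{c\sqrt T}{\lambda\log^3T}\right\rfloor,\qquad W_U=\widehat W+(1-2\lambda)U .$$

Note that $T^{-1/2}\le\lambda\le T^{-1/L}\le1/4$.

Starting from $W=\widehat W$, perform $\lceil\log_2T\rceil$ rounds, each with $m$ fresh examples. For each example $(x,d)$, run Lemma 3 independently with

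$$\bar o=\widehat Wx,\qquad a_l=A_lx,\qquad\hat y=h(Wx),\qquad P=\{Ux:U\in\mathcal N\}.$$

Choose $U'\in\mathcal N$ to minimize the sample mean of $|f_{Ux}-d|^2+e_{Ux}$, and replace $W$ by $W_{U'}$.

These rounds use at most $T/2$ examples. They use at most $Cc\sqrt T\lambda^{-L/2}\le CcQ$ probes, which is at most $Q/2$ for small $c$. Both budgets are therefore respected.

To analyze a round, condition on the current $W$ and define

$$Z_U=|f_{Ux}-d|^2-|p(x)-d|^2+e_{Ux}.$$

The probes do not depend on $d$, so

$$J(U):=EZ_U=E|f_{Ux}-p(x)|^2+Ee_{Ux}.$$

Moreover, $|Z_U|\le4$ and $EZ_U^2\le16J(U)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E\exp(-Z_U/32)\le\exp(-J(U)/64)$. If $\widehat J(U)$ is the sample mean of $Z_U$, Jensen's inequality then gives

$$E\max_U\big(J(U)-2\widehat J(U)\big)\le\frac{64\log|\mathcal N|}{m}.$$

Let $U^*$ be the net point nearest to $W^*-\widehat W$. Since $U'$ minimizes $\widehat J$,

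$$EJ(U')\le2J(U^*)+C(\log T)/m. \tag{14}$$

By (12),

$$\varepsilon(W_U)\le2J(U),\qquad J(U^*)\le3Ee_{U^*x}+2\varepsilon(W_{U^*}). \tag{15}$$

For $u=(W^*-\widehat W)x$, inequality (1) and monotonicity along $u$ give

$$|p(x)-h(\bar o+(1-2\lambda)u)|^2\le2\lambda\langle p(x)-\bar y,u\rangle .$$

Replacing $W^*-\widehat W$ by $U^*$ changes the left side, and the right side of (13), by at most $C/T$. Hence (9), (10), and (13) imply

$$\varepsilon(W_{U^*})\le C(\lambda\zeta+1/T),\qquad Ee_{U^*x}\le24\gamma\,\varepsilon(W)+C(\lambda\zeta+1/T).$$

Substituting in (14) and (15), we find

$$E\,\varepsilon(W_{U'})\le288\gamma\,\varepsilon(W)+C\Big(\lambda\zeta+\frac{\log T}m\Big)\le\tfrac12\varepsilon(W)+C\varphi_L(T,Q)\log^4T .$$

Iterating over the rounds proves (8). ■

## VI. Discussion

For $n\ge L\ge4$, Theorems 1 and 2 determine $R(T,Q)$ up to logarithmic factors for every $Q\ge T$. With $Q=T^a$ probes, $a\ge1$, the best error exponent is

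$$\min\left\{1,\ \frac12+\frac{2a-1}{L}\right\}.$$

Matching a learner that knows $h$ thus takes about $T^{(L+2)/4}$ probes. For any fixed polynomial budget, the exponent tends to that of the delta rule as the number of classes grows. For two classes, in contrast, (4) and Theorem 2 show that one probe per example already gives the exponent one.

The hard problems in Theorem 1, part 1), have known initial weights of large norm. The main conclusion survives without them. If $W_0=0$, $Q=T$, and $n\ge L\ge6$, the exponent lies between $1/2+1/L$ and $1/2+1/(L-3)$. We have not closed this gap.

We have not closed the gap for three classes either. In that case, with the parameters that would match Theorem 2, our construction has fewer distinct inputs than examples, so one probe can serve many examples.

All the bounds are worst-case bounds in fixed dimension, for networks that can represent the true probabilities. The hard nonlinearities depend on $T$, and only their first derivatives are uniformly bounded. Stronger smoothness assumptions may allow better rates. Finally, the rule of Section V searches a net of size about $T^D$. It establishes what is attainable, but it is not a practical replacement for the delta rule.

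## VII. Conclusions

We have measured the accuracy lost when a single-layer probability estimator knows its nonlinearity only through forward passes. For admissible nonlinearities, $n\ge L\ge4$, and one pass per example, the minimax error is $T^{-1/2-1/L}$ up to logarithmic factors. The universal rule of [1] can therefore be improved for every fixed number of classes, but the possible gain in the exponent vanishes as that number grows. The exact exponents for three classes and for zero initial weights remain open, as does the design of a practical rule with the optimal rate.

## Appendix A
## Proof of Proposition 1

Let $\psi(u)=\sqrt{1+|u|^2}$ and $c_0=1/(4L)$. Put $e=(1,-1,0,\dots,0)/\sqrt2$, and write $o=se+t$ with $t\in V$ orthogonal to $e$. For a large number $b$, take

$$h(o)=\mathbf 1/L+c_0\big(1+\psi'(s-b)\big)e+c_0\nabla\psi(t).$$

This nonlinearity is admissible. Use a single input coordinate, equal to $1$ with probability $q\le1/2$ and to $1/2$ otherwise. Let $W_0=be$ and $W^*=(b+1)e$. By (5),

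$$\langle\overline W,e\rangle-b=\sum_ka_kx_k\langle d_k-h(W_kx_k),e\rangle \tag{16}$$

for a deterministic vector $a$ with nonnegative components.

The iterates stay within $2\sum_k\rho_k$ of $W_0$. Hence, as $b\to\infty$, the quantities $\langle h(W_k/2),e\rangle$ tend uniformly to zero, and $p(1/2)$ tends to the uniform distribution.

In this limit, the terms of (16) with $x_k=1/2$ sum to $\sum_ka_k\chi_k$, where the $\chi_k$ are independent, symmetric, and bounded, with variance at least $c$. By the Paley–Zygmund inequality, this sum is at most $-c_2|a|$ with probability at least $c_2$, for a constant $c_2>0$.

The sum of the other terms has expected absolute value at most $2q\sqrt T|a|$. Choose $q=c_2^2/(8\sqrt T)$. By Markov's inequality, for all sufficiently large $b$, expression (16) is nonpositive with probability at least $c_2/4$. This also holds trivially if $a=0$. On that event the output at $x=1$ is wrong by at least $c_0\psi'(1)$, so $\varepsilon(\overline W)\ge cq$.

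## Appendix B
## Proof of Lemma 1

Put $\omega=r/\sqrt\eta$. By (7), $\omega^{-j}\ge\ell^3$. Thus $\omega\to0$ and $r^2\le\eta$.

*Inputs and weights.* Use orthonormal coordinates $(s,t)\in\mathbb R^k\times\mathbb R^j$ on $V$. Let $M=\lfloor1/(4\omega\sqrt j)\rfloor$ and $\Theta=\{1,\dots,M\}^j$. Then $N:=|\Theta|\ge cQr^2\ell^3$, and $\omega|\theta|\le1/4$ on $\Theta$.

The input is uniform on the vectors

$$x=(4s_x,\ \eta t_x,\ 1/2),\qquad s_x\in r\mathbb Z^k,\ |s_x|\le\tfrac18,\qquad t_x\in M\omega\mathbb Z^j,\ |\eta t_x|\le\tfrac12,$$

padded with zeros if $n>L$. They lie in the unit ball, and their number is $K\ge cr^{-k}\eta^{-j}\ge cT\ell$. Define block matrices by

$$W_0x=(s_x,t_x),\qquad W_\theta x=(s_x,\ t_x+\omega\theta).$$

They differ only in the column that multiplies $1/2$, and $\|W_\theta-W_0\|\le1/2$.

For part 2), keep only the inputs with $t_x=0$, and set to zero the block that multiplies $\eta t_x$. Then $\|W_\theta\|^2\le4/16+1/4$, so we may take $W_0=0$. Also $K\ge cr^{-4}\ge c\eta^{-2}\ge cT\ell$. The rest of the proof is common to both parts.

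*Nonlinearities.* With $\psi$ and $c_0$ as in Appendix A, let

$$F_0(s,t)=c_0\big(\psi(s)+\eta^{-1}\psi(\eta t)\big).$$

Fix a smooth function $\beta$ with compact support in $(-1/2,1/2)^{L-1}$ and $\nabla\beta(0)=e$, where $e$ is now a unit vector in the $s$ coordinates. For signs $\xi_{x,\theta}\in\{-1,1\}$, define

$$F=F_0+c_1r^2\sum_{x,\theta}\xi_{x,\theta}\ \beta\Big(\frac{s-s_x}r,\ \frac{t-t_x-\omega\theta}\omega\Big). \tag{17}$$

The summands have disjoint supports, which we call cells. All cells lie in the region $|s|\le1$, $|\eta t|\le1$, where

$$\nabla^2F_0\succeq2^{-3/2}c_0\,\mathrm{diag}(I,\eta I).$$

Since $r/\omega=\sqrt\eta$, the Hessian of the perturbation lies between $\pm Cc_1\mathrm{diag}(I,\eta I)$. Its gradient has norm at most $Cc_1r$. For a small constant $c_1$, the map $h=\mathbf 1/L+\nabla F$ is therefore admissible, with all components at least $1/(2L)$.

At the centers of the cells,

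$$h(W_\theta x)=q_\theta(x)+c_1r\,\xi_{x,\theta}\,e,\qquad|q_\theta(x)-q_0(x)|\le\eta, \tag{18}$$

where $q_\theta(x)=\mathbf 1/L+\nabla F_0(s_x,t_x+\omega\theta)$.

*Two experiments.* Choose $\theta\in\Theta$ and all signs independently and uniformly, and let $W^*=W_\theta$. It suffices to bound the average error of a deterministic rule. We may let each probe reveal the sign of the cell containing it, if there is one, since this determines the answer.

After the rule outputs $W$, draw an independent test input $x'$ and make one more probe at $Wx'$. Let $\mathbb P$ be the joint law of $\theta$, the examples, $x'$, and the revealed signs. Define $\mathbb P_0$ in the same way, except that the labels are drawn from $q_0(x)$. Under $\mathbb P_0$, all the other variables are independent of $\theta$.

The probability that some input occurs more than $\ell$ times is at most $T/\lceil\ell\rceil!=o(1)$. In both experiments, condition on any sequence of training inputs for which this does not happen. We bound the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P)$ by the chain rule.

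First consider the labels. Given $\theta$, the label groups of distinct inputs are independent. If $x$ occurs $\nu\le\ell$ times, (18) shows that the likelihood ratio of its labels is

$$\frac12\sum_{\xi=\pm1}\prod_{i=1}^\nu(1+\alpha_i+\xi b_i),\qquad|\alpha_i|\le C\eta,\quad|b_i|\le Cr.$$

The terms that are odd in $\xi$ cancel. Since $\ell r\to0$ and $r^2\le\eta$, the ratio is $1+O(\nu^2\eta)$. It has mean one under $\mathbb P_0$, so it contributes $O(\nu^4\eta^2)$ to the divergence. All the labels together contribute at most $CT\ell^3\eta^2\le C/\ell$.

Next consider the probes. Under $\mathbb P$, the signs remain independent given $\theta$ and the labels. They are fair, except for those $\xi_{x,\theta}$ with $x$ a training input, which have bias $O(\ell r)$. Revealing one of these for the first time contributes $O(\ell^2r^2)$, and other probes contribute nothing.

Under $\mathbb P_0$, the expected number of probes in cells with the true index $\theta$ is at most $(Q+1)/N$. The probes therefore contribute at most $C\ell^2r^2Q/N\le C/\ell$. By Pinsker's inequality, $\mathbb P$ and $\mathbb P_0$ are at total variation distance $o(1)$.

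*The error.* Let $\mathcal A$ be the event that $x'$ is not a training input and that the cell $(x',\theta)$ has not been probed, counting the last probe. Then

$$\mathbb P_0(\mathcal A^c)\le\frac TK+\frac Q{KN}+\frac1N=o(1),$$

where the middle term is small because $r^2\ge1/T$. Hence $\mathbb P(\mathcal A)=1-o(1)$.

On $\mathcal A$, condition on $\theta$ and everything observed. The output $h(Wx')$ is then determined, while $\xi_{x',\theta}$ is still fair. By (18), the conditional mean of $|h(Wx')-p(x')|^2$ is at least $c_1^2r^2$. This proves the lemma.

## Appendix C
## Proof of Lemma 2

Let $g(W)=E[(h(Wx)-d)x^{\mathsf T}]$. By (1), $\langle g(W),W-W^*\rangle\ge0$.

We will estimate $g$ at no more than $C\log T$ matrices, each time by averaging over $\lfloor cT/\log T\rfloor$ fresh examples. Every estimate has norm at most $\sqrt2$. By Hoeffding's inequality, with probability at least $1-1/T$ all the estimates are accurate to $\delta=C\zeta\le1$. Assume that they are.

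We maintain an ellipsoid $\widehat W+\mathcal U$, of the form in the statement, that contains the ball $B^*$ of radius $\delta$ about $W^*$. Initially it is the ball $B_0$ of radius $2$ about $W_0$. Write $|G|_A^2=\sum_l\langle G,A_l\rangle^2$, and examine the test points $Z=\widehat W$ and $Z=\widehat W\pm A_l$.

1) If some $Z$ lies outside $B_0$, put $G=Z-W_0$. Then $\langle G,W-Z\rangle\le0$ on $B^*$.
2) Otherwise, compute an estimate $G$ of $g(Z)$ at each test point. For $W\in B^*$,
$$\langle G,W-Z\rangle\le\langle g(Z),W^*-Z\rangle+3\delta+\sqrt2\,\delta\le5\delta .$$
Select an estimate with $|G|_A\ge5\delta$. If there is none, stop.

Whenever we do not stop, $B^*$ lies in the half-space $\langle G,W-\widehat W\rangle\le2|G|_A$. After the ellipsoid is mapped to the unit ball and rotated, this half-space becomes $z_1\le1/(2D)$. That part of the unit ball lies in an ellipsoid whose relative volume is a constant less than one, depending only on $D$ [10, Ch. 3]. We continue with that ellipsoid.

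The volume never falls below that of $B^*$, so the procedure stops within $C\log T$ steps. If inaccurate estimates prevent this, we return $W_0$ and zero matrices.

At termination, $\widehat W\pm A_l\in B_0$, so $\|A_l\|\le2$. Consequently, $|g(Z)|_A\le C\delta$ at every test point. The left sides of (9) and (10) equal

$$\langle g(\widehat W),\widehat W-W^*\rangle\qquad\text{and}\qquad\sum_l\langle g(\widehat W+A_l)-g(\widehat W-A_l),A_l\rangle,$$

and both are at most $C\delta$.

## Appendix D
## Proof of Lemma 3

*Consistent values.* Begin by probing $\bar o$ and the points $\bar o\pm a_l$, which determines $\bar y$ and $H$. Call $y\in S$ *consistent at $o$* with a collection of probes, always including these initial ones, if

$$\langle y-h(o'),o-o'\rangle\ge|y-h(o')|^2\quad\text{for each probed }o', \tag{19}$$

$$|\langle y-\bar y,a_l\rangle|\le\langle y-\bar y,o-\bar o\rangle+H\quad\text{for each }l. \tag{20}$$

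The consistent values form a compact convex set $Y(o)$, which shrinks as probes are added.

This set contains $h(o)$. Indeed, (19) follows from (1). For (20), let $G(u)=F(\bar o+u)-F(\bar o)-\langle\nabla F(\bar o),u\rangle\ge0$. Convexity gives

$$\langle\nabla G(u),a-u\rangle\le G(a)\le\langle\nabla G(a),a\rangle .$$

For $a=\pm a_l$ the last quantity is at most $H$, because $H$ is the sum of these $2D$ nonnegative quantities.

If $y$ is consistent at $\bar o+su$ with $0<s\le1$, then (19) and (20) imply

$$\langle y-\bar y,u\rangle\ge0,\qquad\gamma|y-\hat y|^2\le\tau_u(y),\qquad\lambda|\langle y-\bar y,a_l\rangle|\le\tau_u(y). \tag{21}$$

For such a $y$ and any $y'$, since $2\gamma\le1$,

$$\tau_u(y')\le2\tau_u(y)+|y'-y|^2+\lambda\langle y'-y,u\rangle. \tag{22}$$

*Exceptional indices.* Consider a finite list $u_1,u_2,\dots$ of elements of $P$, with repetitions allowed. Write

$$o_i=\bar o+(1-\lambda)u_i,\qquad y_i=h(o_i),\qquad t_i=\tau_{u_i}(y_i).$$

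Call $i$ *exceptional* if there are $\delta_i\in\{\lambda u_i,-\lambda u_i\}$ and $v_i\in V$ with the following two properties. First, $y_i+v_i$ is consistent at $o_i+\delta_i$ with the probes at $o_j$, $j\ne i$. Second,

$$\tau_{u_i}(y_i+v_i)\le3t_i,\qquad|v_i|^2-\langle v_i,\delta_i\rangle\ge t_i/2. \tag{23}$$

We claim that every list has at most

$$M_0=\lceil C\lambda^{-(L-2)/2}\log T\rceil \tag{24}$$

exceptional indices.

Since $1/T\le t_i\le C$, it suffices to bound by $C\lambda^{-(L-2)/2}$ the number with $t\le t_i<2t$, for each fixed $t$. Define a symmetric positive definite operator $B$ on $V$ by

$$|Bv|^2=\frac{|v|^2}t+\frac{\lambda^2}{t^2}\sum_l\langle v,a_l\rangle^2 .$$

For $v,v'\in V$ and $u\in P$,

$$|\langle v,v'\rangle|\le t|Bv||Bv'|,\qquad|\langle v,\lambda u\rangle|\le4Dt|Bv|. \tag{25}$$

By (21) and (23), the vectors $y_i$ and $y_i+v_i$ under consideration form a set of diameter at most $C$ in the norm $|B\cdot|$. Together with (23) and (25), this gives $c\le|Bv_i|\le C$. It also lets us divide the indices into a bounded number of groups, within each of which $|B(y_j-y_i)|\le\kappa$ for a small constant $\kappa$.

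Take $i\ne j$ in one group, and put $\Delta y=y_j-y_i$ and $\Delta o=o_j-o_i$. Consistency gives $\langle\Delta y-v_i,\Delta o-\delta_i\rangle\ge|\Delta y-v_i|^2$. By (23) and (25), for small enough $\kappa$,

$$\langle\Delta y-v_i,\Delta o\rangle\ge|v_i|^2-\langle v_i,\delta_i\rangle-2\langle\Delta y,v_i\rangle+\langle\Delta y,\delta_i\rangle\ge\frac t2-C\kappa t\ge\frac t4 .$$

Exchanging $i$ and $j$ gives $\langle\Delta y+v_j,\Delta o\rangle\ge t/4$. Also $\langle\Delta y,\Delta o\rangle\ge0$. For $\alpha,\alpha'\in[1/2,1]$, add these three inequalities with weights $\alpha$, $\alpha'$, and $2-\alpha-\alpha'$ to get

$$\langle2\Delta y+\alpha'v_j-\alpha v_i,\ \Delta o\rangle\ge t/4. \tag{26}$$

Now associate with each index the segment

$$z_i(\alpha)=B\big(2(y_i-\bar y)+\alpha v_i\big)+\frac\lambda tB^{-1}(o_i-\bar o),\qquad\tfrac12\le\alpha\le1 .$$

From (26) and $|a+b|^2\ge4\langle a,b\rangle$, we obtain $|z_j(\alpha')-z_i(\alpha)|^2\ge\lambda$. Each segment has length at least $c$. The second term of $z_i$ has norm at most $4D$ by (25), so the segments of one group lie in a ball of radius $C$.

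Their open neighborhoods of radius $\sqrt\lambda/2$ are disjoint. Since $\dim V=L-1$, each has volume at least $c\lambda^{(L-2)/2}$. Comparing volumes proves (24).

*Resolved points.* Call $u\in P$ *resolved* by a collection of probes if

$$\operatorname{diam}^2Y(\bar o+(1-2\lambda)u)\le24\min_{y\in Y(\bar o+u)}\tau_u(y). \tag{27}$$

This condition can be checked from the answers, and it persists when probes are added. We show that, if $i$ is not exceptional, the other probes of the list resolve $u_i$. We omit the index $i$.

First take $\delta=-\lambda u$. On the consistent values $y+v$ at $o+\delta$, consider $\mu(v)=|v|^2+\lambda\langle v,u\rangle$. The true value has $\mu\le0$ by (1). If some consistent value had $\mu\ge t/2$, convexity of $Y(o+\delta)$ would give one with $\mu=t/2$. By (22), its tolerance would be at most $3t$, and the index would be exceptional.

Hence $\mu<t/2$ throughout. By (21), $\lambda\langle v,u\rangle\ge-t$, so $|v|^2\le3t/2$. The left side of (27) is thus at most $6t$.

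Next take $\delta=\lambda u$, and let $y+v$ be consistent at $o+\delta=\bar o+u$. Either $\tau_u(y+v)>3t$, or $|v|^2-\lambda\langle v,u\rangle<t/2$. In the second case, (22) gives $t\le2\tau_u(y+v)+t/2$. In both cases $\tau_u(y+v)\ge t/4$, and (27) follows.

*The procedure.* We use the sampling scheme of [11]. In each round, draw $2M_0$ independent uniform elements $u$ from the unresolved set, if it is nonempty, and probe the points $\bar o+(1-\lambda)u$.

Append one more independent draw to this list. By exchangeability and (24), it is exceptional with probability less than $1/2$. Otherwise it has been resolved. Each round therefore at least halves the expected number of unresolved elements. After $\lceil\log_2(T|P|)\rceil$ rounds, none remains with probability at least $1-1/T$.

Return as $f_u$ the point of least norm in $Y(\bar o+(1-2\lambda)u)$, and as $e_u$ the squared diameter of that set. Since true values are consistent, (12) always holds, and (27) implies (13). The number of probes is at most $CM_0\log T$, as claimed.
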